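# TESTING OPTIMALITY IN NETWORK DESIGN WITH CONGESTION: A DICHOTOMY IN THE COST EXPONENTS

Claude

*Autonomous unpublished manuscript*

We consider continuous network design under user equilibrium, with travel times $\alpha+\beta(v/z)^p$ and investment costs $lz^m$. The integer $p\ge1$ and the rational $m>0$ are fixed, and capacities need only be nonnegative. For $m\le1$, Marcotte's theorem on extremal flows reduces the problem to a convex program once the optimal routes are known. We show that such a reduction also exists when $(m-1)(p-1)\ge1$. For all remaining exponents, deciding whether some design is strictly cheaper than a given one is complete for the existential theory of the reals ($\exists\mathbb R$), and there is no fully polynomial approximation scheme unless P = NP. Both statements hold even when the optimal routes are known. For a design with rational data and flows that loads every link, refuting local optimality is $\exists\mathbb R$-hard for these exponents and belongs to NP for all others.

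*Key words:* Network Design, Bilevel Programming, Hidden Convexity, Existential Theory of the Reals.

## 1. Introduction

Many bilevel programs separate into a combinatorial part, the choice of the lower-level constraints that are active, and a continuous part that is easy once this choice is made. We ask when this is true of the continuous network design problem [1, 9]. In that problem a planner buys link capacities, users settle into a Wardrop equilibrium, and the objective is the sum of travel and investment costs.

Marcotte [9, Proposition 5 and Corollary 6] proved that an extremal flow is optimal whenever investment costs are concave. The best capacities for a fixed flow can be found by convex programming, so only the choice of routes is then difficult. Gairing, Harks and Klimm [5] showed that the problem is strongly NP-hard and APX-hard, already for affine travel times and linear investment. Bhaskar, Ligett and Schulman [3] treat a budgeted variant.

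For general costs, the available methods approximate the nonlinearities [4, 15] or seek stationary points [13]. Testing local optimality is NP-hard in linear bilevel programming [14]. We know of no lower bound for network design beyond NP-hardness, and of none that survives when the optimal routes are revealed.

We use the cost functions of [9, Section 4], with congestion exponent $p$ and investment exponent $m$. We take $p$ integer and $m$ rational, and call the pair *critical* if

$$m>1\quad\text{and}\quad(m-1)(p-1)<1. \tag{1}$$

Table 1 summarizes the results. Its upper left entry is essentially due to Marcotte.

**Table 1.** Complexity for fixed exponents. The last column concerns designs with rational data and flows that load every link.

| Exponents | Optimal cost within a factor $1+\varepsilon$, given the optimal routes | Refuting local optimality |
|---|---|---|
| $m\le1$ | polynomial in size and $\log(1/\varepsilon)$ | in NP |
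| critical | not polynomial in size and $1/\varepsilon$, unless P = NP | $\exists\mathbb R$-hard |
| $(m-1)(p-1)\ge1$ | polynomial in size and $\log(1/\varepsilon)$ | in NP |

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations over the reals. It contains NP, and the inclusion is generally believed to be strict. Our main result is that, for every critical pair, deciding whether a given design can be strictly improved is $\exists\mathbb R$-complete.

All three rows occur in the experiments of [9]. With quadratic investment, affine travel times are critical, whereas the usual quartic travel times give a convex problem once the routes are fixed.

We first formulate the problem in terms of flows and travel times, and treat the noncritical exponents. We then show that, for critical exponents, the cost of a network can be given a prescribed Taylor expansion. Finally we deduce the lower bounds.

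## 2. Mathematical formulation

The network is directed and may have parallel links. We write

- $A$ for the set of links and $\Omega$ for the set of origins;
- $v^k$ for the flow issued from origin $k$, and $v=\sum_kv^k$ for the total flow;
- $\Phi$ for the polyhedron of total flows that meet the trip demands;
- $z=(z_a)_{a\in A}\ge0$ for the capacities.

**Assumption 1.** The integer $p\ge1$ and the rational $m>0$ are fixed. Link $a$ has travel time $\alpha_a+\beta_a(v_a/z_a)^p$ and investment cost $l_az_a^m$. The coefficients $\alpha_a,\beta_a,l_a$ and the demands are positive rationals. A link of zero capacity is closed.

A *design* is a vector $z$ whose open links connect all origin–destination pairs. It has a unique equilibrium flow $v(z)$. Its cost $F(z)$ is the total travel time at $v(z)$ plus the total investment.

A *reference instance* is an instance given together with the equilibrium flow $\hat v$ of the design $z=\mathbf 1$, where $\hat v$ is rational and positive on every link. Taking unit capacities is only a choice of units. We denote the corresponding link times by $\hat t$, and study two questions about such instances.

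IMPROVEMENT. Is there a design with $F(z)<F(\mathbf 1)$?

LOCAL IMPROVEMENT. Is there such a design in every neighbourhood of $\mathbf 1$?

Marcotte's proof takes congestion levels as variables. We use link times instead. A *state* is a pair $(v,t)$ such that $v\in\Phi$, $t\ge\alpha$, $t_a>\alpha_a$ whenever $v_a>0$, and $v$ minimizes $w^{\mathrm T}t$ over $w\in\Phi$. The last condition says that every trip follows a shortest route. With $q=m/p$, the cost of a state is

$$C(v,t)=v^{\mathrm T}t+\sum_{a\in A}h_a(v_a,t_a),\qquad h_a(v_a,t_a)=l_a\beta_a^q\,\frac{v_a^m}{(t_a-\alpha_a)^q}. \tag{2}$$

We set $h_a=0$ if $v_a=0$, and $h_a=\infty$ if $v_a>0$ and $t_a=\alpha_a$.

**Lemma 1.** *The minima of $F$ over designs and of $C$ over states are attained and equal. In a reference instance, passing to equilibrium flows and times is a cost-preserving homeomorphism from a neighbourhood of $\mathbf 1$ onto a neighbourhood of $(\hat v,\hat t)$ in the set of states.*

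**Proof.** Given a state, set $z_a=v_a(\beta_a/(t_a-\alpha_a))^{1/p}$ on the used links and close the others. The used routes remain shortest, so $v=v(z)$ and $F(z)=C(v,t)$. Given a design, take its equilibrium flows and times, with a large time on closed links. This is a state of cost at most $F(z)$. Near the reference, these two maps are continuous and inverse to each other.

Along a minimizing sequence of states, the flows are bounded and all origin–destination times are below some $\bar t>\max_a\alpha_a$. Replacing $t_a$ by $\min(t_a,\bar t)$ preserves the equilibrium and the cost. Compactness and the lower semicontinuity of $C$ give a minimizer. □

A *pattern* is a family $B=(B_k)_{k\in\Omega}$ of sets of links. The pattern of a flow $(v^k)$ consists of the supports of the $v^k$. This is what we mean by its routes.

Let $\Phi(B)$ be the set of total flows for which each $v^k$ vanishes outside $B_k$. Let $T(B)$ be the set of $t\ge\alpha$ that admit potentials $\pi^k$ with

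$$\pi^k_j-\pi^k_i\le t_a\quad\text{for every link }a=(i,j),\quad\text{with equality if }a\in B_k.$$

By complementary slackness, the states are the points of finite cost in the *cells* $\Phi(B)\times T(B)$. Moreover,

$$v^{\mathrm T}t=w^{\mathrm T}t\qquad\text{for all }v,w\in\Phi(B),\ t\in T(B). \tag{3}$$

## 3. Concave or sufficiently convex investment

**Proposition 2.** *If $m\le1$, then on each cell $C$ is concave in $v$ where it is finite, and convex in $t$. If $(m-1)(p-1)\ge1$, then $C$ is jointly convex on each cell.*

**Proof.** The first statement is read from (2). For the second, (3) shows that the term $v^{\mathrm T}t$ is linear on a cell. The hypothesis is equivalent to $m-q\ge1$. With $\theta=m/(m-q)>1$ we have

$$v^ms^{-q}=\big[s\,(v/s)^\theta\big]^{m-q}.$$

The bracket is the perspective of a convex function, so it is convex. It is also nonnegative, so its power of order $m-q\ge1$ is convex. □

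**Corollary 3.** *Let $(p,m)$ be noncritical. Given the pattern of an optimal solution, the optimal cost can be computed within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** Let $(v^*,t^*)$ be optimal with pattern $B$. If $(m-1)(p-1)\ge1$, minimizing $C$ over the cell of $B$ is a convex program.

If $m\le1$, we argue as in [9]. For any $w\in\Phi(B)$, the segment from $w$ to $v^*$ extends beyond $v^*$ within $\Phi(B)$. By concavity, $(w,t^*)$ is optimal too. We may therefore fix a vertex $w$ and minimize over $t$, which is again a convex program.

Multiplying $t$ by $1+\varepsilon/3$ preserves $T(B)$ and multiplies the cost by at most this factor. We may thus impose $(1+\varepsilon/3)\alpha_a\le t_a\le2\bar t$, where $\bar t$ has polynomial size, and bound the flows by the total demand. The objective then has a Lipschitz constant whose logarithm is polynomial in the input size and $\log(1/\varepsilon)$. The ellipsoid method [7] applies. □

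**Proposition 4.** *If $(p,m)$ is noncritical, LOCAL IMPROVEMENT belongs to NP.*

**Proof.** There are finitely many cells, and they are closed. By Lemma 1, the answer is positive exactly when $(\hat v,\hat t)$ fails to be a local minimum on some cell that contains it.

On such a cell, $C=\hat v^{\mathrm T}t+\sum_a h_a$. Let $c_v$ and $c_t$ be the two partial gradients of this expression at the reference, and $D$ its diagonal matrix of mixed derivatives. They are rational, because $h_a(\hat v_a,\hat t_a)=l_a$.

The sets $\Phi(B)$ and $T(B)$ are projections of polyhedra of polynomial size. Their tangent cones at the reference are therefore generated by finitely many nonzero vectors $d$ and $e$ of polynomial size, with $\hat v+d\in\Phi(B)$ and $\hat t+e\in T(B)$. Consider the conditions

- (i) $c_v^{\mathrm T}d<0$, or $c_t^{\mathrm T}e<0$;
- (ii) $m<1$ and $c_v^{\mathrm T}d=0$;
- (iii) $m=1$, $c_v^{\mathrm T}d=c_t^{\mathrm T}e=0$ and $d^{\mathrm T}De<0$.

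For any nonzero feasible directions, each condition excludes a local minimum. This is clear for (i), and follows from strict concavity for (ii). Under (iii), the point $(\hat v+\theta d,\hat t)$ has the reference cost for small $\theta>0$, and $e$ is a descent direction there. Given $B$ and the directions, all of this can be checked by linear programming.

It remains to show that the reference is a local minimum if no generators satisfy any of the conditions. When $(m-1)(p-1)\ge1$, this follows from convexity.

Let $m\le1$, and take $(v,t)$ in the cell near the reference. Write $v-\hat v$ as a nonnegative combination of linearly independent generators; its coefficients are $O(\|v-\hat v\|)$. Let $d'$ be the part coming from generators with $c_v^{\mathrm T}d=0$. Near the reference, the other generators are directions of increase, so $C(v,t)\ge C(\hat v+d',t)$.

If $m<1$, then $d'=0$. If $m=1$, then $C$ is linear in $v$. In both cases $C(\hat v+d',\hat t)=C(\hat v,\hat t)$, and the gradient in $t$ at $(\hat v+d',\hat t)$ is $c_t+Dd'$. For small $d'$, this gradient has a nonnegative product with every generator $e$. Convexity in $t$ gives $C(v,t)\ge C(\hat v,\hat t)$. □

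## 4. Networks with a prescribed cost expansion

From now on $(p,m)$ is critical. Equivalently,

$$m>1\quad\text{and}\quad\gamma=\frac q{m-1}>1.$$

We specify a link by its reference flow $\hat v$, its reference time $\hat t$, a *delay* $s\in(0,\hat t)$ and its coefficient $l$. This means that $\alpha=\hat t-s$ and $\beta=s/\hat v^p$, so that

$$h(v,\hat t+y)=l\,(v/\hat v)^m(1+y/s)^{-q}. \tag{4}$$

### 4.1. The corridor and its modules

The *corridor* is a directed path through the nodes $0,1,\dots,n+1$, where $n\ge1$. Each of its links has reference time $1$ and delay $\delta\le1/(n+1)$. In a given state, we write the corridor time from $0$ to $i$ as $i+x_i$. Thus $x_0=0$, and $x_j-x_i\ge-1$ whenever $i<j$.

A *module* attached to nodes $i<j$ has positive rational parameters $w_1,w_2,s_1,s_2,\kappa,K$, with $w_1+w_2=1$ and $K\ge1$. Let $\underline s$ and $\bar s$ be the smaller and the larger of $s_1,s_2$. For $y>-\bar s$, define

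$$R(y)=\Big[\sum_{a=1}^2w_a(1+y/s_a)_+^\gamma\Big]^{1-m},\qquad f(y)=y+\kappa R(y).$$

The function $R$ is positive and decreasing, and its derivative is bounded on $[-\underline s/2,\infty)$. We take $\kappa$ small enough that $1/2\le f'\le1$ on that interval. We set

$$\tau=f'(0),\qquad b=(1+\tau/K)/q,\qquad t_0=1+s_1+s_2.$$

The module consists of a new origin $o$ and three links.

| Link | From, to | Flow | Time | Delay | $l$ |
|---|---|---|---|---|---|
| feeder $a=1,2$ | $o,\ i$ | $w_a$ | $t_0$ | $s_a$ | $\kappa w_a$ |
| bypass | $o,\ j$ | $K$ | $t_0+j-i$ | $1/K$ | $b$ |

It has three demands: one *local* trip from $o$ to $i$, $K$ *through* trips from $o$ to $j$, and $\tau$ *corridor* trips from $i$ to $j$. At the reference, all routes of each pair have equal times, and the through trips use the bypass. No link enters $o$, so different modules create no routes for one another.

The *own cost* of a module is the investment on its three links, plus the change from the reference in the travel time of its local and through trips. For $u\ge-1$, define

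$$G(u)=\min\big\{f(y)+\eta+b(1+\eta)^{-q}\ :\ y>-\bar s,\ \eta>-1,\ \eta/K\le y+u\big\}. \tag{5}$$

The minimum exists because the objective tends to infinity at both ends of the range of each variable.

**Lemma 5.** *Fix the other parameters and let $K$ be sufficiently large.*

*(a) For every $u\ge-1$, the least own cost compatible with $x_j-x_i=u$ is $G(u)$. It is attained only when all through trips use the bypass.*

*(b) For $u$ near $0$, the minimizer is unique, is continuous in $u$, and is the reference when $u=0$. It uses both feeders and makes all routes from $o$ to $j$ equally long.*

*(c) $G$ is analytic near $0$, with rational Taylor coefficients and $G'(0)=-\tau$. For $k\ge2$, $G^{(k)}(0)$ tends to $(-1)^k\kappa R^{(k)}(0)$ as $K\to\infty$.*

**Proof.** (a) Write the shortest times from $o$ to $i$ and to $j$ as $t_0+y$ and $t_0+j-i+\eta/K$. Suppose that $\varphi\in[0,K]$ through trips use the corridor. Then $\eta/K\le y+u$, with equality if $\varphi>0$.

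The feeders carry $1+\varphi$ trips, so $y>-\bar s$. By (4) and Hölder's inequality, their investment is at least $\kappa(1+\varphi)^mR(y)$. Equality holds exactly when their flows are proportional to $w_a(1+y/s_a)_+^\gamma$. If $\varphi<K$, then $\eta>-1$ and the own cost is at least

$$J(\varphi)=y+\eta+\kappa(1+\varphi)^mR(y)+b(1-\varphi/K)^m(1+\eta)^{-q}.$$

The value $J(0)$ is the objective of (5). Conversely, each feasible pair $(y,\eta)$ in (5) is realized at this cost with $\varphi=0$: a feeder with $y\le-s_a$ is left unused and given the time $\alpha_a$.

Taking $(y,\eta)=(1,0)$ gives $G(u)\le c_0=1+\kappa+2/q$. It therefore suffices to treat states with $\varphi>0$ and own cost at most $c_0$.

If $\varphi=K$, the own cost is at least $y+K(y-1)+\kappa K^mR(y)$. This is at least $K$ when $y\ge2$, and at least $\kappa K^mR(2)-\bar s-K(\bar s+1)$ otherwise. Since $m>1$, both bounds exceed $c_0$ for large $K$.

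If $0<\varphi<K$, each of the four terms of $J(\varphi)$ is at most $c_1=c_0+\bar s+1$. Hence $R(y)\ge R(c_1)$, and $\varphi$ is bounded independently of $K$. For large $K$ we get $\varphi\le K/2$, and so $b(1+\eta)^{-q}\le2^mc_1$. On $[0,\varphi]$ it follows that

$$J'\ge m\kappa R(c_1)-m2^mc_1/K>0.$$

Thus $J(\varphi)>J(0)\ge G(u)$.

(b), (c) Let $|u|\le\underline s/4$ and $K\ge4/\underline s$. Then $\eta/K-u>-\underline s/2$, and $f$ is increasing beyond that point. A minimizer of (5) therefore has $y=\eta/K-u$ and satisfies

$$(1+\tau/K)(1+\eta)^{-q-1}=1+f'(\eta/K-u)/K. \tag{6}$$

In particular, $\eta=O(1/K)$.

Equation (6) is analytic in $(\eta,u,1/K)$ near the origin, where its derivative in $\eta$ is nonzero. It thus has a unique small solution $\eta(u,1/K)$, which is analytic. This solution vanishes when $u=0$ and when $1/K=0$. This proves (b).

It also shows that $G$ is analytic in $(u,1/K)$ and equals $f(-u)+1/q$ at $1/K=0$, which gives the limits in (c). The envelope formula gives $G'(0)=-\tau$. Finally, the Taylor coefficients of $f$ are rational, and implicit differentiation of (6) shows that those of $G$ are rational too. □

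We only use modules for which Lemma 5 holds. Including the travel time of its corridor trips, a module changes the cost by at least

$$H(u)=G(u)-G(0)+\tau u,\qquad u=x_j-x_i,$$

and this value is attained. We call $H$ the *response* of the module. It satisfies $H(0)=H'(0)=0$ and is bounded below on $[-1,\infty)$.

A module of *weight* $\lambda>0$ is obtained by multiplying its demands, reference flows and coefficients $l$ by $\lambda$. By (4), its response is $\lambda H$.

### 4.2. The available responses

The next lemma is the only place where $\gamma>1$ is needed.

**Lemma 6.** *(a) Each of the ten monomials $\pm u^2,\dots,\pm u^6$ agrees, up to $O(u^7)$, with a finite combination of responses having positive rational weights.*

*(b) Some response $H_0$ is convex on $[-1,\infty)$ and has $H_0''(0)>0$.*

**Proof.** (a) Let $\mathcal K\subseteq\mathbb R^5$ be the convex cone generated by the vectors $(H^{(k)}(0))_{k=2}^6$. By Lemma 5(c), its closure contains $((-1)^kR^{(k)}(0))_{k=2}^6$ for all rational parameters. By continuity, this remains true for real parameters and in the limit $s_2\to\infty$.

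Put $\rho(s)=(1+s^\gamma)^{1-m}$ and $\rho_k=(-1)^k\rho^{(k)}$. For $s,\sigma>0$, the choice

$$w_1=\frac{s^\gamma}{1+s^\gamma},\qquad s_1=\frac s\sigma,\qquad s_2=\infty$$

gives $R(y)=\rho(s+\sigma y)/\rho(s)$ near $0$. The closure of $\mathcal K$ therefore contains $(\sigma^k\rho_k(s))_{k=2}^6$.

We claim that each $\rho_k$ with $k\ge2$ takes both signs on $(0,\infty)$. All derivatives of $\rho(s)=s^{-q}(1+s^{-\gamma})^{1-m}$ vanish at infinity, so $\rho_{k-1}(s)=\int_s^\infty\rho_k$. If $\rho_k$ did not change sign, neither would $\rho_2$. But $\gamma>1$ implies $\int_0^\infty\rho_2=-\rho'(0^+)=0$, and $\rho_2$ is not identically zero. This proves the claim.

If the closure of $\mathcal K$ were not $\mathbb R^5$, there would be a nonzero vector $c$ with

$$\sum_{k=2}^6c_k\sigma^k\rho_k(s)\ge0\qquad\text{for all }s,\sigma>0.$$

Take the largest $k$ with $c_k\ne0$, choose $s$ with $c_k\rho_k(s)<0$, and let $\sigma\to\infty$. This gives a contradiction.

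A dense convex subset of $\mathbb R^5$ is the whole space, so $\mathcal K=\mathbb R^5$. The weights can be taken rational because the generators are rational.

(b) Take $s_1=s_2=1$. Then $R(y)=(1+y)^{-q}$, so (5) is a convex program and $G$ is convex. Lemma 5(c) gives $G''(0)>0$ for large $K$. □

We now fix the finitely many modules provided by Lemma 6. They depend only on $p$ and $m$. We also fix constants $c>0$ and $u_0\in(0,1]$ such that, for $|u|\le u_0$, all these modules satisfy Lemma 5(b), their responses are analytic, and $H_0(u)\ge cu^2$.

### 4.3. Assembly

Call a rational polynomial *admissible* if it is the sum of a quadratic form and of univariate monomials of degrees $3$ to $6$. We write $\|\cdot\|$ for the maximum norm.

**Proposition 7.** *Let $P(x_1,\dots,x_n)$ be admissible, and let the integer $N\ge n$ bound the absolute values of its coefficients. One can construct in polynomial time a reference instance, made of a corridor and modules, and an integer $L$, with the following properties. Both $L$ and $F(\mathbf 1)$ are bounded by a polynomial in $N$, and:*

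*(a) every state with $C\le F(\mathbf 1)$ satisfies $\|x\|\le1/N$ and $C-F(\mathbf 1)\ge P(x)$;*

*(b) for every $x\in\mathbb R^n$ with $\|x\|\le1/L$, there is a state with $C-F(\mathbf 1)\le P(x)+L\|x\|^6$, and this state tends to the reference as $x\to0$;*

*(c) every optimal solution has the same pattern as the reference flow.*

**Proof.** Put $\bar x=(x_1,\dots,x_{n+1})$ and $d_i=x_i-x_{i-1}$. Let $\psi(r)=(1+r)^{-q}-1+qr$, and let $\psi_5$ be its Taylor polynomial of degree $5$. The second and sixth derivatives of $\psi$ are positive, so $\psi\ge0$ and $\psi\ge\psi_5$ on $(-1,\infty)$.

Give each corridor link the coefficient $l=\delta^5$ and a demand of $q\delta^4$ between its ends. Its reference flow is this demand plus the corridor trips of all modules that span it. These trips have no alternative route. Hence $d_i>-\delta$ in every state, and through trips on the corridor can only increase its investment.

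By (4) and Lemma 5(a), the least value of $C-F(\mathbf 1)$ for given corridor times is therefore

$$E(\bar x)=\sum_{i=1}^{n+1}\delta^5\psi(d_i/\delta)+\sum_{\text{modules}}\lambda H(x_j-x_i). \tag{7}$$

To choose the modules, consider the polynomial

$$\tilde P(\bar x)=P(x)+\sum_{i=1}^{n+1}x_i^6-\sum_{i=1}^{n+1}\delta^5\psi_5(d_i/\delta).$$

Since $x_0=0$ and $2x_ix_j=x_i^2+x_j^2-(x_j-x_i)^2$, it is a combination of terms $(x_j-x_i)^k$ with $i<j$ and $2\le k\le6$. The coefficients are bounded by a polynomial in $N$, uniformly for $\delta\le1$. Install modules for each term, as in Lemma 6(a).

There is then an integer $\Lambda$, polynomially bounded in $N$ and independent of $\delta$, with two properties. The total response of these modules is everywhere at least $-\Lambda$. It differs from $\tilde P$ by at most $\Lambda\|\bar x\|^7$ when $\|\bar x\|\le u_0/2$.

Now set

$$\delta=\frac1{n+1}\min\Big\{\frac1N,\frac{u_0}2,\frac1\Lambda\Big\},\qquad M=\frac{2\Lambda}{c\delta^2},$$

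taking $c$ and $u_0$ rational. Attach to the nodes $0$ and $n+1$ one more module, with response $MH_0$. For $\|\bar x\|\le(n+1)\delta$, formula (7) becomes

$$E(\bar x)=P(x)+\sum_ix_i^6+\sum_i\delta^5(\psi-\psi_5)(d_i/\delta)+MH_0(x_{n+1})+\mathrm{err},\qquad|\mathrm{err}|\le\|\bar x\|^6. \tag{8}$$

(a) If $C\le F(\mathbf 1)$, then $E\le0$, and (7) gives $MH_0(x_{n+1})\le\Lambda$. By convexity, $H_0(u)\ge c\delta^2$ whenever $|u|\ge\delta$. Hence $|x_{n+1}|<\delta$. Since every $d_i$ exceeds $-\delta$, we have for $1\le i\le n$

$$-i\delta<x_i<x_{n+1}+(n+1-i)\delta.$$

Thus $\|\bar x\|\le(n+1)\delta\le1/N$. Formula (8) now applies and gives $C-F(\mathbf 1)\ge E\ge P(x)$.

(b) Take $x_{n+1}=0$ and $\|x\|\le\delta/4$, so that $|d_i/\delta|\le1/2$. Then (8) gives $E\le P(x)+O(n/\delta)\|x\|^6$. The state attaining $E$ tends to the reference by Lemma 5(b). So a suitable $L=O(n/\delta)$ exists.

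(c) An optimal state has $C\le F(\mathbf 1)$. By the proof of (a), all differences $|x_j-x_i|$ are at most $u_0$. The state attains (7), so each module has its least own cost. By Lemma 5, it uses both feeders and sends all its through trips on the bypass. □

## 5. Lower bounds for critical exponents

We use two published results.

First, it is $\exists\mathbb R$-complete to decide whether integer quadratic forms $f_1,\dots,f_r$ on $\mathbb R^d$, $d\ge2$, have a common zero $\xi\ne0$ (Schaefer [11, Lemma 3.9 and Corollary 3.10]). This is the homogenized form of the problem of solving quadratic equations in the unit ball.

Second, consider an integer polynomial of degree at most $4$ whose coefficients are bounded in absolute value by $\Gamma\ge2d+2$. If its minimum on the unit sphere of $\mathbb R^d$ is positive, then this minimum is at least $(2^{4-d/2}\,\Gamma\,4^d)^{-d8^d}$ (Jeronimo, Perrucci and Tsigaridas [8, Theorem 1]).

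Call a list of quadratic forms $Q_0,Q_1,\dots,Q_s$ *solvable* if some point satisfies $Q_0\ne0$ and $Q_1=\dots=Q_s=0$. Call it *dominated* if $|Q_0|\le17\max_{j\ge1}|Q_j|$ everywhere. The following lemma adapts a repeated squaring device of Schaefer and Štefankovič [12, Lemma 2.7].

**Lemma 8.** *From $f_1,\dots,f_r$ one can compute in polynomial time a list of rational quadratic forms that is solvable if the $f_j$ have a common zero $\xi\ne0$, and dominated otherwise.*

**Proof.** Applying the bound of [8] to $\sum_jf_j^2$, we compute a polynomially bounded integer $k$ such that, if there is no common zero,

$$\max_j|f_j(\xi)|\ge2^{-2^{k-1}}|\xi|^2\qquad\text{for all }\xi. \tag{9}$$

Here $|\xi|$ is the Euclidean norm. Introduce variables $\xi_0,\zeta,\nu_1,\dots,\nu_k$. Let $Q_0=\nu_k^2$, and let the other forms be

$$f_j(\xi),\qquad|\xi|^2-\xi_0^2,\qquad|\nu|^2+\zeta^2-\xi_0^2,\qquad\xi_0\nu_1-\xi_0^2/8,\qquad\xi_0\nu_{i+1}-\nu_i^2\quad(i<k).$$

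If there is a common zero, take it of norm $1$. Together with $\xi_0=1$, $\nu_i=8^{-2^{i-1}}$ and $\zeta=(1-|\nu|^2)^{1/2}$, it shows that the list is solvable.

Suppose that there is none, and put $\epsilon=\max_{j\ge1}|Q_j|$ at a given point. If $\xi_0^2\le16\epsilon$, then $Q_0\le\xi_0^2+\epsilon\le17\epsilon$.

Otherwise, rescale the point so that $\xi_0=1$ and $\epsilon<1/16$. Then $|\xi|^2\ge1/2$, and (9) gives $2\epsilon\ge2^{-2^{k-1}}$. Also

$$2|\nu_1|\le\tfrac12,\qquad2|\nu_{i+1}|\le2\nu_i^2+2\epsilon\le\max\{(2\nu_i)^2,4\epsilon\}.$$

By induction, $2|\nu_i|\le\max\{2^{-2^{i-1}},4\epsilon\}$. Hence $|\nu_k|\le2\epsilon$ and $Q_0\le\epsilon$. □

We next pass to admissible polynomials. Testing the nonnegativity of a quadratic plus a separable polynomial is known to be NP-hard [2]. Taylor expansions at a small scale have been used to prove $\exists\mathbb R$-hardness in [10].

**Lemma 9.** *There is an absolute constant $r_0>0$ with the following property. From a list of rational quadratic forms one can compute in polynomial time an admissible polynomial $P$ such that:*

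*(a) if the list is dominated, then $P(x)\ge0$ for $\|x\|\le r_0$;*

*(b) if the list is solved by a point $\omega^*$, then $P(x(\theta))=-Q_0(\omega^*)^2\theta^4+O(\theta^6)$ along a curve $x(\theta)=O(\theta)$.*

**Proof.** Define

$$Y(u,y)=\frac{u^2}2+\frac{u^3}3-uy+\frac{y^2}2-\frac{y^3}3+\frac{y^4}2-y^5+3y^6.$$

We claim that, near the origin,

$$4Y(u,y)\ge(y-u-u^2)^2\qquad\text{and}\qquad Y(u,u+u^2)=O(u^6). \tag{10}$$

Let $\chi(u)=u^2/2+u^3/3$. The local solution of $\chi'(u)=y$ is $u(y)=y-y^2+2y^3-5y^4+14y^5-\cdots$. Its primitive vanishing at $0$ is $yu(y)-\chi(u(y))$. Consequently

$$Y(u,y)=\big[\chi(u)-\chi(u(y))-y(u-u(y))\big]+\tfrac23y^6+O(y^7).$$

The bracket equals $(\frac12+o(1))(u-u(y))^2$, while $y-u-u^2=(1+o(1))(u(y)-u)$. This proves (10). Choose $r_0\le1/3$ such that the inequality in (10) holds for $|u|,|y|\le r_0$.

Let $\omega$ be the vector of variables of the forms. Let $\ell_e$ range over the linear forms $\omega_i$ and $\omega_i+\omega_{i'}$, $i<i'$. Write $Q_j=\sum_ec_{je}\ell_e^2$, and put $\bar c=\max_j\sum_e|c_{je}|$ and $\mu=17+36\bar c$.

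The variables of $P$ are $x=(\omega,(u_e),(y_e))$. With $X_j=\sum_ec_{je}(y_e-u_e)$, set

$$Z=\sum_e\big[(u_e-\ell_e(\omega))^2+4Y(u_e,y_e)\big]+\sum_{j\ge1}X_j^2,\qquad P=\mu^2Z-X_0^2.$$

This polynomial is admissible.

(a) Let $\|x\|\le r_0$. By (10), each of $|u_e-\ell_e|$, $|y_e-u_e-u_e^2|$ and $|X_j|$, $j\ge1$, is at most $\sqrt Z$. Since $|u_e+\ell_e|\le1$, we get $|y_e-u_e-\ell_e^2|\le2\sqrt Z$. Hence $|X_j-Q_j|\le2\bar c\sqrt Z$ for all $j\ge0$. Domination now yields

$$|X_0|\le17(1+2\bar c)\sqrt Z+2\bar c\sqrt Z=\mu\sqrt Z,$$

that is, $P\ge0$.

(b) Take $\omega=\theta\omega^*$, $u_e=\ell_e(\omega)$ and $y_e=u_e+u_e^2$. Then $X_j=\theta^2Q_j(\omega^*)$ for all $j$, and $Z=O(\theta^6)$ by (10). □

**Theorem 10.** *Under Assumption 1, for every critical pair $(p,m)$, IMPROVEMENT is $\exists\mathbb R$-complete and LOCAL IMPROVEMENT is $\exists\mathbb R$-hard. Hardness holds on acyclic networks in which every origin–destination pair has at most three routes and every optimal solution has the pattern of the reference flow.*

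**Proof.** The conditions defining a state and its capacities are polynomial in the flows, times, potentials and capacities. The power $z_a^m$ needs one auxiliary variable, and $F(\mathbf 1)$ is rational. Thus IMPROVEMENT belongs to $\exists\mathbb R$.

Given $f_1,\dots,f_r$, apply Lemmas 8 and 9, and then Proposition 7 with $N\ge1/r_0$. The network has the stated form.

If the $f_j$ have no common zero $\xi\ne0$, then Proposition 7(a) and Lemma 9(a) show that no state costs less than $F(\mathbf 1)$. The reference design is globally optimal.

If they have one, then Proposition 7(b) and Lemma 9(b) give states that tend to the reference as $\theta\to0$ and cost at most

$$F(\mathbf 1)-Q_0(\omega^*)^2\theta^4+O(\theta^6).$$

By Lemma 1, the reference design is not even locally optimal. □

The improvement in this reduction may be extremely small. The same networks also give a lower bound at inverse polynomial accuracy.

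**Corollary 11.** *Let $(p,m)$ be critical. Unless P = NP, the optimal cost cannot be computed within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even if the common pattern of all optimal solutions is given.*

**Proof.** We reduce from ONE-IN-THREE 3SAT without negations [6, Problem LO4]. Take $Q_0=\xi_0^2$. Add the form $\xi_i^2-\xi_0^2$ for each variable, and the form $\xi_0(\xi_i+\xi_j+\xi_k+\xi_0)$ for each clause. A satisfying assignment, coded by $\pm1$ with $\xi_0=1$, solves this list with $Q_0=1$.

Suppose there is no satisfying assignment. At a point with $\xi_0=1$, put $\epsilon=\max_{j\ge1}|Q_j|$. Each $\xi_i$ is within $\epsilon$ of a sign $\sigma_i$, and some clause has $|\sigma_i+\sigma_j+\sigma_k+1|\ge2$. Hence $2\le4\epsilon$. By homogeneity the list is dominated.

Apply Lemma 9 and Proposition 7. The coefficients of $P$ are now bounded by a polynomial in the size of the formula, and so are $N$, $L$ and $F(\mathbf 1)$.

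In the unsatisfiable case, the optimal cost is $F(\mathbf 1)$. In the satisfiable case, $\|x(\theta)\|\le6\theta$ for $0<\theta\le1$. The optimal cost is then at most $F(\mathbf 1)-\theta^4+L'\theta^6$ for $\theta\le1/(6L)$, with $L'$ polynomially bounded. A suitable $\theta$ separates the two cases by an inverse polynomial relative gap. □

## 6. Conclusion

Under Assumption 1, and unless P = NP, knowing the optimal routes makes the design problem tractable exactly when $m\le1$ or $(m-1)(p-1)\ge1$. The first range is Marcotte's. The second includes quartic travel times with quadratic investment. Between the two, choosing capacities for known routes is as hard as solving arbitrary polynomial systems over the reals. In particular, unless NP $=\exists\mathbb R$, the failure of local optimality has no efficiently checkable certificate there.

Several questions remain. Our networks have many origins, and we do not know whether a bounded number suffices. Theorem 10 concerns strict improvement, and does not settle the question of whether the optimal cost is at most a given number. For noncritical exponents we do not claim that IMPROVEMENT belongs to NP, since it involves the exact value of a convex program. Finally, a lower bound $z_a\ge z_a^0>0$, representing existing capacity, is a nonconvex constraint on $(v_a,t_a)$ when $p>1$, so Section 3 does not cover that model.
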